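# Discovering Mechanistic Causality in Nonlinear Open Systems: A Behavioral-Boundary Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether one signal drives another is a property of a mechanism, and one would like to decide it without statistical assumptions. The BeCaus test of Liu, Huang, Li, Yang and Mei does so for a class of linear systems. It uses only the behavior, i.e., the set of possible trajectories. However, it needs exact linear laws among the recorded signals, and these vanish once each signal has an unobserved input of its own. We show that if the unobserved inputs are bounded, the causal information survives on the boundary of the behavior. Our test maximizes one signal given the values of others, and asks whether the optimal value is flat somewhere.

We prove three results for nonlinear systems, each for almost every state-dependent input bound. With arbitrary hidden states, latent inputs and feedback, the test finds causal directions and delays, provided relative degrees are well defined. In networks whose hidden causes are autonomous and act monotonically, it finds every direct link and its lag. Under a further graphical condition, the behavior of an analytic network determines the exact bounds on a signal under every intervention on its parents. No independence or stationarity is assumed. The tests for directions and links can be run on one sufficiently rich finite record.

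## I. Introduction

### A. Background and Motivation

Liu et al. [1] call $\theta$ a *mechanistic cause* of $\psi$ if $\theta$ drives the evolution of $\psi$, possibly together with latent inputs. Their BeCaus test detects this relation in linear time-invariant (LTI) systems by posing fictitious control problems on Hankel matrices. They leave noisy, nonlinear and delayed open systems as open directions.

These directions share a basic obstacle. If every recorded signal has its own unobserved input, the windows of the behavior have nonempty interior. The data then satisfy no algebraic law, rich Hankel matrices have full row rank, and BeCaus reports "no relation" whatever the mechanism is. If these inputs are unbounded, every sequence is a trajectory and nothing can be learned.

Bounded inputs leave inequalities, and we show that these suffice. Suppose that $\psi$ takes its largest possible value. If $\theta$ does not drive $\psi$, the input of $\theta$ can still move freely, so the scatter plot of $(\theta,\psi)$ has a flat top. No hidden common cause can remove it. The difficulty is the converse, because hidden variables might compensate for a true effect. We prove that such compensation is exceptional, however complicated the hidden dynamics are.

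### B. Literature Review

*Statistical methods:* Granger's test [3] can mistake a hidden common cause for a link. Conditional-independence methods allow hidden causes, but in general return an equivalence class of graphs [4], [5]. In linear models with independent non-Gaussian inputs, ancestors are identifiable despite hidden variables, although effects need not be [6], [7]. Reconstruction methods [8], [9] are rooted in deterministic dynamics, and a recent stochastic extension uses conditional expectations [10].

*Methods based on extremes:* Heavy tails reveal causal order in linear models [11], and parent sets in max-linear models without hidden confounding [12]. Bodik and Thams [13] identify confounded effects from heavy-tailed shocks, using observed variables that monitor the confounders. These results assume independent shocks and conditions on their tails. Closest to our approach, Ben-Moshe and Genesove [14] identify a structural frontier as a conditional supremum. They take the causal direction as known, and assume that the frontier is attained at the input values of interest. In our setting this assumption can fail on much of the domain. We prove that it holds on an open set, and we single out the frontier from the behavior.

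*Behavioral and set-membership methods:* The fundamental lemma [2] underlies [1]. The rank conditions of [1] confine the outputs to a proper subspace, so its regime is complementary to ours. Set-membership identification [15] also replaces probabilities by bounds, but starts from known inputs and outputs.

### C. Statement of Contributions

Firstly, we determine causal directions and delays in nonlinear systems with any number of hidden states and latent inputs (Theorem 3). Only two-dimensional projections of the behavior are needed.

Secondly, we recover the exact lagged graph of a nonlinear network whose signals may all be confounded (Theorem 4). A Granger-type test asks whether a prediction ignores a variable *everywhere*. We ask whether the worst-case prediction ignores it *somewhere*. This change removes the spurious links.

Thirdly, we recover the response to interventions (Theorem 5), including interventions at values that never occur in the data. To our knowledge, no earlier result identifies the graph or the effects of a confounded nonlinear system from its trajectory set alone.

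All three results rest on Lemma 2. Deducing generic uniqueness of optimizers from differentiability of a value function is a classical idea, used for instance by Mañé [16]. Here the value function need not be convex or continuous, and a perturbation acts at all past times at once. We use instead the fact that wider input bounds give a larger behavior.

### D. Organization

Section II introduces the systems, and Section III states the problem. Section IV contains the test and the main theorems. Section V gives examples and treats linear systems with constant bounds. Section VI concludes.

## II. Notations, Definitions, and Preliminaries

### A. Basic Notations

There are $N$ recorded scalar signals $y_1,\dots,y_N$, indexed by $t\in\mathbb Z$. A *site* is a pair $s=(k,t)$, and $y_s=y_k(t)$. Sites are ordered by time, and within one time by $k$. For a finite set $W$ of sites, $y_W\in\mathbb R^W$ collects the corresponding values, and $W+t$ is $W$ shifted by $t$ in time. A *box* is a product of intervals, and $|\cdot|$ is the maximum norm. Sequence spaces carry the product topology. We set $\max\emptyset=-\infty$.

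### B. Behaviors of Open Systems

**Definition 1 (Open System).** An open system with bounded inputs has the form

$$
\begin{aligned}
x(t+1)&=f(x(t),y(t),v(t)),\\
a_k(t)&=\alpha_k(x(t),y_1(t),\dots,y_{k-1}(t),v(t)),\\
y_k(t)&=g_k(a_k(t))+r_k(a_k(t))\,e_k(t),\qquad |e_k(t)|\le1 .
\end{aligned}\tag{1}
$$

The hidden state $x$ and the latent input $v$ lie in nonempty compact metric spaces. The *argument* $a_k$ lies in a compact box $A_k\subset\mathbb R^{d_k}$. All maps are continuous, $f$ and $\alpha_k$ are defined for all real values of $y$, and $r_k>0$.

We call $e_k$ the *private input* of $y_k$, since it reaches the rest of the system only through $y_k$. The last equation says that, given its argument, $y_k$ can take any value between $g_k^-:=g_k-r_k$ and $g_k^+:=g_k+r_k$. No probability law is attached to the inputs. The observer knows neither the maps, nor the hidden spaces, nor the order in which the signals are numbered.

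Fix $f,\alpha,g$. For any continuous $r=(r_1,\dots,r_N)$, positive or not, let $\Omega(r)$ be the set of bi-infinite sequences $\omega=(x,y,v)$ that satisfy the first two equations of (1) and

$$
|y_k(t)-g_k(a_k(t))|\le r_k(a_k(t))\quad\text{at every site}.\tag{2}
$$

The *behavior* $\mathscr B$ is the projection of $\Omega(r)$ on $y$. We use three elementary facts.

- **(P1)** If $r^n\to r$ uniformly and $\omega^n\in\Omega(r^n)$, then a subsequence converges to a point of $\Omega(r)$. In particular, $\Omega(r)$ is compact.
- **(P2)** If $r\le r'$, then $\Omega(r)\subset\Omega(r')$.
- **(P3)** If $r>0$, there is a trajectory with $e\equiv0$. For any such trajectory and any finite $W$, all values near $y_W$ are attained by changing finitely many private inputs.

For (P3), start solutions with $e\equiv0$ at time $-n$ and take a limit point as $n\to\infty$. Along it, (2) is strict, so it survives small changes of $y$ on a finite time interval. After that interval, continue with $e=0$.

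### C. Almost Every Input Bound

Consider the random power series

$$
\rho_k(a)=\sum_{\gamma\in\mathbb Z_{\ge0}^{d_k}}\xi_{k,\gamma}\,\frac{a^\gamma}{(\gamma_1+\dots+\gamma_{d_k})!},
$$

where the $\xi_{k,\gamma}$ are independent and uniform on $[-1,1]$.

**Definition 2 (Almost Every Bound).** A statement holds for *almost every* $r$ if, for every continuous $r^0$ and every $\eta>0$, the probability that $r=r^0+\eta\rho$ is positive and violates the statement is zero.

This is a form of prevalence [17], and it is preserved under countable conjunctions. Since $\rho$ is entire, the good bounds are dense among continuous, smooth and analytic bounds alike. The maps $f,\alpha,g$ are fixed in advance and are never perturbed.

We use one external result.

**Lemma 1 ([18]; see also [19]).** A function $\mathbb R^n\to\mathbb R$ that is nondecreasing in each variable has a linear Gâteaux derivative at Lebesgue-almost every point.

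## III. Conceptualization of Causality and Problem Statement

### A. Conceptualization of Causality

We read the notion of [1] as a property of the system that generates the data. Fix a target site $(j,0)$ and another site $q=(i,-\tau)$, with $\tau\ge0$. Given $\omega\in\Omega(r)$, add $b$ to $y_q$ and recompute all later values with the same inputs $(v,e)$. Denote the resulting value of $y_j(0)$ by $R(\omega,b)$.

**Definition 3 (Mechanistic Cause).** The signal $y_i$ *drives* $y_j$ at lag $\tau$ if $R(\omega,b)\ne R(\omega,0)$ for some $\omega$ and some $b$ that keeps (2) valid at $q$. It is a *cause* of $y_j$ if it drives $y_j$ at some lag. The smallest such lag is the *delay*.

It drives $y_j$ *regularly* at lag $\tau$ if $\partial R/\partial b$ exists and is continuous on $\Omega(r)\times[-b_0,b_0]$ for some $b_0>0$, and never vanishes at $b=0$. The pair $(y_i,y_j)$ has a *well-defined relative degree* if $y_i$ is not a cause of $y_j$, or drives it regularly at the delay.

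Every pair in an LTI system has this property. In a smooth network of hidden and recorded scalar nodes with nonvanishing link derivatives, it holds if the fastest paths from $y_i$ to $y_j$ all have the same sign. For $C^1$ systems, regular driving persists under $C^1$-small changes of $r$, by (P1). Example 3 shows that some such condition is necessary.

### B. Problem Formulation

Our first problem is to find causes and delays in (1) from $\mathscr B$. The other two concern the following subclass.

**Definition 4 (Confounded Network).** A confounded network is given by the last equation of (1) with

$$
a_k(t)=(y_{P_k+t},\,z_k(t)),\qquad z\in\mathscr Z,\tag{3}
$$

subject to the following conditions.

1. The *parent set* $P_k$ consists of sites $(i,-\tau)$ with $0\le\tau\le L$, and $i<k$ if $\tau=0$. The upper bound $L$ is known. The parents of the site $(k,t)$ are the sites in $P_k+t$.
2. $\mathscr Z$ is any nonempty closed subset of $([-1,1]^N)^{\mathbb Z}$ that is invariant under shifts in both directions.
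3. There are compact intervals $I_k$ with $A_k=\prod_{(i,-\tau)\in P_k}I_i\times[-1,1]$. The functions $g_k^\pm$ are $C^1$ near $A_k$, map $A_k$ into the interior of $I_k$, and satisfy $\partial g_k^\pm/\partial z_k>0$ on $A_k$.

The hidden causes $z_k$ may thus be coupled in any way, across signals and across time. The graph may contain feedback loops, and the dependence on parents need not be monotone. Condition 3 persists under $C^1$-small changes of $r$. To write (3) in the form (1), let the state hold the shifted sequence $z$ and the last $L$ values of $y$, and clip each $y_i$ to $I_i$ inside $f$ and $\alpha$.

Let $\overline z_j$ and $\underline z_j$ be the largest and smallest values of $z_j(0)$ on $\mathscr Z$. If an intervention sets the parents of $y_j$ to $\pi$, the largest and smallest possible values of $y_j$ are

$$
M_j(\pi)=g_j^+(\pi,\overline z_j),\qquad m_j(\pi)=g_j^-(\pi,\underline z_j).
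$$

The second problem is to find the sets $P_j$. The third is to find $M_j$ and $m_j$.

For finite data, the following notion replaces persistency of excitation.

**Definition 5 (Identifiable Time Series).** Given $j$ and $W$, let $D$ be the set of recorded windows $(y_{W+t},y_j(t))$. Let $B=\{(y_W,y_j(0)):y\in\mathscr B\}$. The record is *$h$-identifiable* if the Hausdorff distance between $D$ and $B$ is at most $h$.

The elements of $D$ are the columns of a Hankel matrix with some rows removed. The definition allows measurement errors of size at most $h$.

## IV. Causal Inference for Nonlinear Open Systems

### A. The Envelope Test

**Definition 6 (Envelope Test).** For a finite set $W$ of sites other than $(j,0)$, the *envelope* is the value of the fictitious control problem

$$
U_{j|W}(p)=\max\{y_j(0):y\in\mathscr B,\ y_W=p\}.\tag{4}
$$

It is *flat in* $q\in W$ if, on some nonempty open box, it is finite and independent of $p_q$. When $W=\{q\}$, we write $U_{j|q}$ and simply say *flat*. The test draws the conclusions in Table I, where $W_j$ is the window constructed in Theorem 4.

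**Table I.** Conclusions of the envelope test.

| Envelope | Outcome | Conclusion |
|---|---|---|
| $U_{j\mid(i,-\tau)}$ | flat for every $\tau$ | $y_i$ is not a cause of $y_j$ |
| $U_{j\mid(i,-\tau)}$ | first fails to be flat at $\tau$ | $y_i$ is a cause, with delay $\tau$ |
| $U_{j\mid W_j}$ | flat in $q$ | $q$ is not a parent |
| $U_{j\mid W_j}$ | not flat in $q$ | $q$ is a parent |

### B. Finiteness of Binding Arguments

Let $K$ be a closed set of sequences $(x,y,v)$, and let $J$ be a continuous function of such sequences. Put

$$
V(r)=\max\{J(\omega):\omega\in\Omega(r)\cap K\}.
$$

Let $S$ be a nonempty finite set of sites, and let $c>0$. A tuple $(\bar a_s)_{s\in S}$ with $\bar a_{(k,t)}\in A_k$ is *$c$-binding* if

$$
\limsup_{n\to\infty}\ n\,[V(r+\varphi/n)-V(r)]\ge c
$$

for every tuple of polynomials $\varphi=(\varphi_1,\dots,\varphi_N)$ such that $\varphi_k\ge0$ on $A_k$ for all $k$, and $\varphi_k(\bar a_{(k,t)})>1$ for all $(k,t)\in S$. In words, widening the bounds near these arguments improves the optimum at rate at least $c$.

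**Lemma 2 (Binding Arguments).** Fix $(J,K)$. For almost every $r$, if $V(r)$ is finite, then for no $S$ and $c$ is there an infinite sequence of $c$-binding tuples $\bar a^1,\bar a^2,\dots$ with $\bar a^m_s\ne\bar a^{m'}_s$ for all $s\in S$ and all $m\ne m'$.

*Proof.* **Step 1: the improvement rate is additive.** By (P1) and (P2), the function $E=\exp V$, with values in $[0,\infty)$, is upper semicontinuous and nondecreasing in $r$.

Let $\mathcal P_d$ be the space of $N$-tuples of polynomials of degree at most $d$. It has a basis of tuples that are nonnegative on the boxes $A_k$: in each component, take $1$ and the other monomials plus a large constant. Fix $r^0$, $\eta$ and the part $\rho_{>d}$ of $\rho$ of degree above $d$. The function

$$
\varphi\mapsto E(r^0+\eta\rho_{>d}+\varphi),\qquad \varphi\in\mathcal P_d,
$$

is nondecreasing in the coordinates of that basis. The remaining part of $\eta\rho$ has a density on $\mathcal P_d$. By Lemma 1, it is almost surely a point of Gâteaux differentiability.

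Consider the event that $\lim_n n[E(r+\varphi/n)-E(r)]$ exists, is finite and is additive in $\varphi$, for all $\varphi\in\mathcal P_d$ with rational coefficients. This event is Borel, since $E$ is Borel and only countably many $\varphi$ occur. By Fubini's theorem it has probability one. Intersect these events over $d$. If $V(r)$ is finite, then $E(r)>0$. Taking logarithms, we find that

$$
\Lambda(\varphi)=\lim_n n\,[V(r+\varphi/n)-V(r)]
$$

is finite and additive on all polynomial tuples with rational coefficients. By (P2), $\Lambda(\varphi)\ge0$ when $\varphi\ge0$.

**Step 2: counting.** Suppose such a sequence exists, and take its first $M$ terms. For each $s=(k,t)\in S$, the points $\bar a^1_s,\dots,\bar a^M_s$ are distinct. Choose continuous functions $b^m_s:A_k\to[0,1]$, with supports disjoint for different $m$, such that $b^m_s(\bar a^m_s)=1$. By the Weierstrass theorem, there are polynomials $\chi_s^m$ with rational coefficients such that

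$$
b_s^m<\chi^m_s<b_s^m+2/M\quad\text{on }A_k.
$$

Let $\varphi^m_k$ be the sum of $\chi^m_s$ over the sites $s\in S$ that belong to signal $k$. Since $\bar a^m$ is $c$-binding, $\Lambda(\varphi^m)\ge c$. Moreover, $\sum_m\varphi^m\le3|S|\,\mathbf 1$, where $\mathbf 1$ is the constant tuple. Additivity and positivity give

$$
cM\le3|S|\,\Lambda(\mathbf 1).
$$

This is false for large $M$. ∎

Below, $J$ is $y_j(0)$ or $z_j(0)$, and $K=\{y_W\in H\}$. Here $H$ is a *rational box*: a product of closed intervals with rational endpoints, some possibly reduced to points. There are countably many such pairs, so we may assume that Lemma 2 holds for all of them at once.

### C. Causal Directions and Delays

**Theorem 3 (Causes and Delays).** Fix any $f,\alpha,g$ in (1), and let $q=(i,-\tau)\neq(j,0)$ with $\tau\ge0$.

(a) For every $r>0$, if $y_i$ does not drive $y_j$ at lag $\tau$, then $U_{j|q}$ equals its maximum on a closed interval of length at least $2\min r_i$.

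(b) For almost every $r$, if $y_i$ drives $y_j$ regularly at lag $\tau$, then $U_{j|q}$ is not flat.

Hence, for almost every $r$, the first two rows of Table I are correct for every pair with a well-defined relative degree.

*Proof.* **(a)** Take a trajectory that maximizes $y_j(0)$. Let $e_i(-\tau)$ range over $[-1,1]$ and recompute the later values. The value $y_j(0)$ does not change, while $y_q$ sweeps an interval of length $2r_i(a_i(-\tau))$.

**(b)** Suppose that $U_{j|q}$ equals a finite constant $u$ on a rational interval $H$ with nonempty interior. Take $J=y_j(0)$ and $K=\{y_q\in H\}$, so that $V(r)=u$. For each interior point $p$ of $H$, choose $\omega_p\in\Omega(r)$ with $y_q=p$ and $y_j(0)=u$. Let $\bar a^p$ be its argument $a_i(-\tau)$.

Let $\sigma_p$ be the sign of $\partial R/\partial b$ at $(\omega_p,0)$. By regularity and compactness, there are $c,b_1>0$, independent of $p$, such that

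$$
R(\omega_p,\sigma_pb)\ge u+cb,\qquad 0\le b\le b_1.\tag{5}
$$

If $e_i(-\tau)\ne\sigma_p$ along $\omega_p$, then for small $b>0$ the modified sequence lies in $\Omega(r)\cap K$. By (5), this contradicts $V(r)=u$. Therefore

$$
p=g_i(\bar a^p)+\sigma_p\,r_i(\bar a^p).
$$

Each argument accounts for at most two values of $p$, so infinitely many of the $\bar a^p$ are distinct.

Now let $\varphi\ge0$ with $\varphi_i(\bar a^p)>1$. Add $\sigma_p/n$ to $y_q$ and recompute. The new sequence violates (2) only at $q$, and there by $1/n$. For large $n$ it therefore lies in $\Omega(r+\varphi/n)\cap K$, and (5) gives $V(r+\varphi/n)\ge u+c/n$. Thus every $\bar a^p$ is $c$-binding for $S=\{q\}$. This contradicts Lemma 2.

For the last claim, apply (a) at all lags below the delay and (b) at the delay. If $y_i$ is not a cause, apply (a) at all lags. ∎

**Remark 1.** For two signals $\theta,\psi$, the theorem separates $\theta\to\psi$, $\psi\to\theta$, mutual feedback, and absence of causation, each in the presence of arbitrary common causes. In the last case, a behavior that is not the product of its two projections reveals a latent common cause. A product behavior is also generated by two disconnected copies of the system, so no further distinction is possible.

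### D. Direct Links

**Theorem 4 (Exact Graph).** Consider a confounded network, and let $W$ be a finite set of sites that precede $(j,0)$.

(a) For every $r>0$, if $P_j\subset W$, then $U_{j|W}(p)=M_j(p_{P_j})$ on some nonempty open box.

(b) For almost every $r$, the envelope $U_{j|W}$ is not flat in any $q\in W\cap P_j$.

(c) For almost every $r$, the following procedure returns all parent sets. For $i\ne j$, draw an arrow $i\Rightarrow j$ if $U_{j|(i,0)}$ is not flat. Let $W_j$ consist of all sites at times $-2L,\dots,-1$, together with the sites $(i,0)$ such that a chain of arrows leads from $i$ to $j$. Then

$$
P_j=\{q\in W_j:\ U_{j|W_j}\text{ is not flat in }q\}.
$$

*Proof.* **(a)** Monotonicity in $z_j$ gives $U_{j|W}(p)\le M_j(p_{P_j})$ at every feasible $p$. Choose $z^*\in\mathscr Z$ with $z^*_j(0)=\overline z_j$. The construction in (P3) gives a trajectory with $z=z^*$ and $e\equiv0$. Private inputs do not affect $z$. Hence, by (P3), every $p$ in some open box is attained with the same $z^*$. In each such trajectory, set $e_j(0)=1$ and recompute. This leaves $y_W$ unchanged and gives $y_j(0)=M_j(p_{P_j})$.

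**(b)** Suppose the envelope is flat in $q\in W\cap P_j$. It then equals a finite constant $u$ on a rational segment $H$ of positive length parallel to the $q$-axis. Take $J=y_j(0)$ and $K=\{y_W\in H\}$, so that $V(r)=u$.

For $p\in H$, let $\bar a^p$ be the argument $a_j(0)$ of a maximizer in (4). These arguments are distinct, because $p_q$ is one of their coordinates. Let $\varphi\ge0$ with $\varphi_j(\bar a^p)>1$. Raising $y_j(0)$ by $1/n$ and recomputing gives a point of $\Omega(r+\varphi/n)\cap K$. Thus every $\bar a^p$ is $1$-binding for $S=\{(j,0)\}$, which contradicts Lemma 2.

**(c)** By (b) with $W=\{(i,0)\}$, every instantaneous link produces an arrow. If no chain of instantaneous links leads from $i$ to $j$, then $y_i$ does not drive $y_j$ at lag $0$, and Theorem 3(a) shows that there is no arrow. Arrows and instantaneous links therefore have the same transitive closure.

It follows that all sites of $W_j$ precede $(j,0)$. It also follows that $W_j$ contains $P_j$ and all parents of sites in $P_j$. By (a), the envelope is flat in every $q\in W_j\setminus P_j$. By (b), it is flat in no $q\in P_j$. ∎

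**Remark 2.** Part (b) uses neither smoothness nor monotonicity, and it holds for vector-valued $z_k$. Even without these assumptions, the pairwise tests therefore detect all parents and only ancestors. They thus determine the ancestor relation, with no condition on relative degrees.

### E. Responses to Interventions

By Theorem 4(a), one piece of the envelope is the response $M_j$ to interventions. Other pieces are distorted by confounding. The next theorem tells them apart.

**Theorem 5 (Mechanisms).** Consider a confounded network in which every site of $P_j$ has a parent outside $P_j$. For almost every $r$, the following hold.

(a) Let $Q$ be a nonempty open box on which $U_{j|W_j}$ is finite, is $C^1$, and depends only on $p_{P_j}$. Then there is a constant $\zeta\in[\underline z_j,\overline z_j]$ such that

$$
U_{j|W_j}(p)=g_j^+(p_{P_j},\zeta)\quad\text{on }Q.
$$

In particular, the slopes on $Q$ are those of the mechanism with the hidden cause held fixed.

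(b) If $g_j^\pm$ are real analytic near $A_j$, then $M_j$ is the pointwise largest of the analytic continuations of these pieces. The behavior thus determines $M_j$, and likewise $m_j$, on their whole domain.

The graphical condition can be checked using Theorem 4. It holds, for example, if all links have lag one and every signal has at least one parent, possibly its own past.

*Proof.* **(a)** Write $P=P_j$, $W=W_j$ and $Q=Q_P\times Q'$. Define

$$
Z(p)=\max\{z_j(0):\omega\in\Omega(r),\ y_W=p\}.
$$

Since $W$ contains $P$ and precedes $(j,0)$, we have $U_{j|W}(p)=g_j^+(p_P,Z(p))$. By strict monotonicity and the implicit function theorem, $Z$ is on $Q$ a $C^1$ function of $p_P$ alone. We write it as $Z(p_P)$ and must show that it is constant. This is clear if $P$ is empty.

**Step 1: the optimization problem.** Suppose $Z$ is not constant. Then it has a directional derivative $\kappa>0$ at some rational point $\pi\in Q_P$, in some direction $\nu$ with $|\nu|=1$. Choose a rational box $H\subset Q'$ with nonempty interior, and put

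$$
J=z_j(0),\qquad K=\{y_P=\pi,\ y_{W\setminus P}\in H\}.
$$

Then $V(r)=Z(\pi)$.

**Step 2: nearly feasible competitors.** Fix an interior point $\lambda$ of $H$. For small $\delta>0$, there is $\omega^\delta\in\Omega(r)$ with

$$
y_P=\pi+\delta\nu,\qquad y_{W\setminus P}=\lambda,\qquad z_j(0)=Z(\pi+\delta\nu).
$$

Construct $\tilde\omega^\delta$ with the same $z$ and the same values before time $-L$. Then go through the later sites in order. At sites of $P$, assign the values $\pi$. At all other sites, apply the mechanism with the private input of $\omega^\delta$.

The functions $g_k,r_k$ are Lipschitz, and only finitely many sites lie between times $-L$ and $0$. By induction over these sites, there is a constant $C>0$, independent of $\delta$ and $\lambda$, such that:

- the signals of $\tilde\omega^\delta$ and $\omega^\delta$ differ by at most $C\delta$ up to time $0$;
- $\tilde\omega^\delta$ satisfies (2) outside $P$, and violates it by at most $C\delta$ on $P$.

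In particular, $\tilde\omega^\delta\in K$ for small $\delta$.

**Step 3: binding tuples.** Take $\delta_n=1/(Cn)$. Along a subsequence, the arguments of $\tilde\omega^{\delta_n}$ at the sites of $P$ converge to a tuple $\bar a(\lambda)$. Let $\varphi\ge0$ exceed $1$ at the points of this tuple. For large $n$ in the subsequence, $\tilde\omega^{\delta_n}\in\Omega(r+\varphi/n)\cap K$. Hence

$$
\limsup_n n\,[V(r+\varphi/n)-V(r)]\ \ge\ \lim_n n\,[Z(\pi+\delta_n\nu)-Z(\pi)]=\kappa/C .
$$

So $\bar a(\lambda)$ is $(\kappa/C)$-binding for $S=P$.

By hypothesis, each $s\in P$ has a parent $s'\notin P$, and $s'\in W$ by the proof of Theorem 4(c). The corresponding coordinate of $\bar a_s(\lambda)$ is $\lambda_{s'}$. Choose interior points $\lambda^1,\lambda^2,\dots$ of $H$ that differ pairwise in every coordinate. The tuples $\bar a(\lambda^m)$ then differ pairwise at every $s\in P$. This contradicts Lemma 2, so $Z$ is constant.

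**(b)** Each piece in (a) has the unique analytic continuation $g_j^+(\cdot,\zeta)$ to the box of parent values. This function is at most $M_j$. By Theorem 4(a), some piece has continuation $M_j$.

For $m_j$, apply the result to the network with signals $-y$ and hidden causes $-z$. Its maps are $-g_k(-a)$ and $r_k(-a)$. It satisfies Definition 4, and the law of $\rho$ is invariant under $a\mapsto-a$. ∎

**Remark 3.** Suppose that $\mathscr Z$ is convex and that each $(z,e)$ produces exactly one trajectory. Then $\zeta=\overline z_j$ in (a), so every such piece equals $M_j$, even without analyticity. Indeed, the trajectory depends continuously on $(z,e)$ by compactness. If $\zeta<\overline z_j$, take a trajectory with $y_W\in Q$ and $z_j(0)=\zeta$. Moving $z$ slightly toward $z^*$ keeps $y_W$ in $Q$ and raises $z_j(0)$ above $\zeta$, a contradiction.

### F. Finite Records

Fix $\beta>0$. We say that an $h$-identifiable record *appears flat in* $q$ if some closed cube $Q\subset\mathbb R^W$ of side $\beta$ has the following properties.

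- **(T1)** Every $p\in Q$ is within $h$ of $\hat p$ for some $(\hat p,\hat u)\in D$.
- **(T2)** Suppose $(\hat p,\hat u)\in D$, $\hat p\in Q$, and $p'\in Q$ differs from $\hat p$ only in coordinate $q$. Then some $(\hat p',\hat u')\in D$ has $|\hat p'-p'|\le2h$ and $\hat u'\ge\hat u-2h$.

**Theorem 6 (One Finite Record).** Let $U=U_{j|W}$ be an envelope of any system (1).

(a) If $U$ is finite and independent of $p_q$ on a closed cube of side $\beta+2h$, then every $h$-identifiable record appears flat in $q$.

(b) If $U$ is not flat in $q$, then for each $\beta>0$ there is $h_0>0$ such that no $h$-identifiable record with $h\le h_0$ appears flat in $q$.

Hence any finite list of envelope tests is answered correctly if $\beta$, and then $h$, are small enough.

*Proof.* **(a)** Let $Q_0$ be the given cube, and let $Q$ be the concentric cube of side $\beta$. Property (T1) holds because $(p,U(p))\in B$ for $p\in Q$.

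For (T2), choose $(p,u)\in B$ within $h$ of $(\hat p,\hat u)$. Replace the $q$-coordinate of $p$ by $p'_q$ to obtain $p''$. Both $p$ and $p''$ lie in $Q_0$, so $U(p'')=U(p)\ge\hat u-h$. Also $|p''-p'|\le h$. Any data point within $h$ of $(p'',U(p''))$ is as required.

**(b)** Suppose that records with $h_n\to0$ appear flat, with cubes $Q_n$. By (T1) and compactness of $B$, a subsequence of the cubes converges to a cube $Q$ on which $U$ is finite.

Let $p,p'$ be interior points of $Q$ that differ only in coordinate $q$. Choose data points $(\hat p_n,\hat u_n)\to(p,U(p))$. For large $n$, apply (T2) to $\hat p_n$ and to the point obtained by replacing its $q$-coordinate by $p'_q$. The resulting data points have a limit point $(p',u')\in B$ with $u'\ge U(p)$. Thus $U(p')\ge U(p)$, and symmetry gives equality. So $U$ is flat in $q$, a contradiction. ∎

**Remark 4.** Suppose that $\beta+2h\le2\min r_i$. By Theorems 3(a) and 6(a), a pairwise record that does not appear flat proves causation. This holds in every system (1), without genericity or regularity.

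**Remark 5.** Suppose that each input sequence $(v,e)$ produces exactly one trajectory. Suppose also that the inputs are random and, given the past, fall in each nonempty open set with probability bounded below uniformly in time. Then, almost surely, an exactly measured record is $h$-identifiable once it is long enough. Indeed, by continuity and compactness, finitely many open cylinders cover the input sequences, and on each of them the window varies by at most $h$. Each cylinder is almost surely visited. The inputs may be dependent and nonstationary.

## V. Comparisons with the Granger and BeCaus Tests and Further Discussions

### A. Comparing the tests via examples

**Example 1 (A confounded link).** Let $z,e_1,e_2$ be free in $[-1,1]$, and let

$$
\begin{aligned}
y_1(t)&=\tfrac12y_1(t-1)+z(t)+e_1(t),\\
y_2(t)&=b\,y_1(t-1)+z(t-1)+e_2(t).
\end{aligned}
$$

By (P3), rich Hankel matrices have full row rank, so BeCaus reports no relation for every $b$. With independent uniform inputs, the regression of $y_2(0)$ on the past gives $y_1(-1)$ the coefficient $b+\frac12$. Granger's test therefore reports a link when $b=0$.

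Write $p_1=y_1(-1)$ and $p_2=y_1(-2)$. At feasible points,

$$
U_{2|W_2}(p)=b\,p_1+2+\min\{0,\ p_1-\tfrac12p_2\}.
$$

For $b\ne-1$, this is flat in $p_1$ exactly when $b=0$. The piece that ignores $p_2$ is $b\,p_1+2$, which is the true response $M_2$.

**Example 2 (The exceptional cases).** Take $b=-1$ in Example 1 and exchange the roles of $z$ and $e_1$. The same behavior is then generated with

$$
y_2(t)=-\tfrac12y_1(t-2)-z(t-1)+e_2(t),
$$

whose link has lag two. Hence "almost every" cannot be replaced by "every" in Theorems 3 and 4. Such exchanges are familiar from [6], [7].

If instead we delete the term $\frac12y_1(t-1)$, the distorted piece of the envelope also depends on $p_1$ alone. This remains true for all bounds $C^1$-close to $1$. So the graphical condition in Theorem 5 cannot be dropped.

**Example 3 (No relative degree).** Let $x\in\mathbb R/2\pi\mathbb Z$ and $|v|\le1$, and let

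$$
y_1=r_1e_1,\qquad x(t+1)=y_1(t)+\pi v(t),\qquad y_2=\sin x+r_2(\sin x)\,e_2 .
$$

Here $y_1$ is a cause of $y_2$. However, $v$ can place $x$ anywhere on the circle, so deleting $y_1$ from the state equation leaves the behavior unchanged. No test based on the behavior can detect this cause, for any $r$.

**Example 4 (A nonlinear open system).** The case study in [1] uses a $\tanh$ state equation. Consider its open version

$$
x(t+1)=\tanh\big(Ax(t)+B\theta(t)+v(t)\big),\qquad \psi=Cx+r_2(Cx)\,e_2 .
$$

Here $\theta=g_1(a_1)+r_1(a_1)e_1$, and $a_1$ is any continuous function of $(x,v)$, so both feedback and confounding are allowed. At lag one,

$$
\frac{\partial R}{\partial b}=(1+r_2'e_2)\sum_l C_lB_l\,(1-x_l^2).
$$

This never vanishes if $|r_2'|<1$ and the products $C_lB_l$ are nonnegative and not all zero. Theorem 3 then detects $\theta\to\psi$ and its delay, for every $A$ and almost every such $r$.

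### B. Linear systems with constant bounds

Constant bounds form a negligible set in the sense of Definition 2. For linear systems, generic coefficients can take the place of generic bounds. The following is a set-valued counterpart of the identification of ancestors in [7].

Consider the bounded solutions of a stable system

$$
w(t)=\sum_{\ell=0}^LF_\ell\,w(t-\ell)+u(t),\qquad|u_k(t)|\le r_k,
$$

where $F_0$ is strictly lower triangular. Only some components $y_k=w_k$ are recorded, and these have $r_k>0$. Write $w(t)=\sum_{n\ge0}G(n)u(t-n)$. Then $y_i$ drives $y_j$ at lag $\tau$ exactly when $G_{ji}(\tau)\ne0$.

**Proposition 7.** Fix a zero pattern for the matrices $F_\ell$. For Lebesgue-almost every stable choice of the other entries, and for all recorded sites $(i,-\tau)\ne(j,0)$, the envelope $U_{j|(i,-\tau)}$ is flat if and only if $G_{ji}(\tau)=0$.

*Proof.* The entry $G_{jk}(n)$ is the sum, over walks from $k$ to $j$ of total lag $n$, of the products of the coefficients along the walk. It is a nonzero polynomial whenever such a walk exists. Discard the zero sets of these countably many polynomials.

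If $G_{ji}(\tau)=0$, the proof of Theorem 3(a) applies. Otherwise, concatenating walks shows that $G_{ik}(n)\neq0$ implies $G_{jk}(n+\tau)\ne0$. Maximizing $y_j(0)$ therefore fixes every input on which $y_i(-\tau)$ depends. So the envelope has a unique maximizer. It is concave, because the behavior is convex, and hence it is not flat. ∎

## VI. Conclusion and Discussion

The program of [1], to discover causality from trajectories alone, extends to noisy, nonlinear and delayed open systems when the inputs are bounded. For almost every bound, the boundary of the behavior determines causal directions and delays wherever relative degrees are well defined. In confounded networks it also determines the exact graph and, under the conditions of Theorem 5, the response to interventions.

Some limitations remain. The test needs data near the boundary of the behavior. Such data may be rare, and we give no bound on $h_0$ or on the record length. Theorem 5 concerns the exact behavior, and its analytic continuation is not a stable numerical procedure. Finally, we leave open nonlinear systems with constant bounds, and the recovery of direct links when the hidden causes are themselves driven by recorded signals.
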